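\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\dm}{\dot\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{{\theta^*}}
\newcommand{\tp}{{\theta^+}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bH}{\mathbf{H}}
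\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\alg}{\texttt{Rehearse}}
\newcommand{\balg}{\texttt{B-Rehearse}}

\title{The Price of Limited Adaptivity in Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much regret a budget of $M$ policy updates can cost in generalized linear contextual bandits with stochastic arm sets, compared with a fully adaptive algorithm on the same problem. For logistic rewards with non-linearity parameter $\kappa$, the worst-case loss is a factor $\kappa^{\Theta(M^{-1/2})}$ when the update times are chosen during the run, and $\kappa^{\Theta(M^{-1/3})}$ when they are fixed in advance. This holds for $M=\Omega(\log\log T)$ and regret at least $\sqrt T$, up to factors polynomial in the dimension, $\log\kappa$ and $\log T$. The upper bounds come from a black-box reduction. It applies to every algorithm and every bounded generalized linear model, and it preserves regret instance by instance. The lower bounds hold on problems where full adaptivity gives regret $O(\sqrt T)$. Thus the usual $O(\log\log T)$ updates do not suffice to match full adaptivity up to polynomial factors. The number of additional updates that is necessary and sufficient is $\tilde\Theta(\log^2\kappa)$ in the first setting and $\tilde\Theta(\log^3\kappa)$ in the second.
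\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner sees a set of arms in each of $T$ rounds, plays one, and observes its reward. Regret is the reward lost relative to always playing the best available arm. In a generalized linear model (GLM), arms are vectors in $\mathbb R^d$, and arm $x$ has mean reward $\mu(\ip{x}{\ts})$ for a known link $\mu$ and an unknown $\ts$ of norm at most $S$ \cite{FCGS10}. The main example is the logistic model. Its link is nearly flat in the tails, and an arm in a flat region says almost nothing about $\ts$. This effect is measured by the largest inverse slope $\kappa$, which is about $e^S$ \cite{FACF20}.

In many applications the policy can be changed only a few times, so that the rounds are split into at most $M$ batches. Following Sawarni, Das, Barman and Sinha \cite{SDBS24}, we distinguish two settings. In \textbf{M1} the batches are fixed in advance. In \textbf{M2} the learner decides during the run when to start a new one. For multi-armed bandits, and for linear bandits with i.i.d.\ arm sets, the minimax regret with $M$ batches grows as $T^{1/2+2^{-\Theta(M)}}$. Hence $O(\log\log T)$ batches fixed in advance are enough \cite{PRCS16,GHRZ19,RYZ21,ZJZ21}.

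Sawarni et al.\ extended this conclusion to bounded GLMs. With $O(\log\log T)$ batches, their algorithm has a leading $\sqrt T$ term that is free of $\kappa$. Its bound also contains a term of order $d^2e^{2S}(\kappa T)^{1/3}$, which dominates until $T$ is exponentially large in $S$. At such horizons the achievable regret depends heavily on the arms. Some arm sets are hard for every algorithm \cite{DMV19}, while on others a fully adaptive algorithm avoids $\kappa$ altogether \cite{AFC21}. Bounds on the leading term therefore leave the basic question open: \emph{how much worse must a learner with $M$ batches be than a fully adaptive learner on the same problem?} We answer it in both settings.

\subsection{Our Contributions}

\noindent$\bullet$ We give a reduction, \alg, that turns any algorithm $\A$ into an algorithm $\B$ with $M$ batches in setting \textbf{M2} (Theorem~\ref{thm:m2}). For $M\ge 6\log_2\log T$, every bounded GLM, every $\ts$ and every unknown distribution of arm sets,
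\[
\Reg(\B)\le \mathrm{poly}(d,S,\log T)\cdot e^{O(S/\sqrt M)}\cdot\big(\Reg(\A)+\sqrt T\big).
\]

\noindent$\bullet$ We give a variant for setting \textbf{M1}, \balg, with $M^{1/3}$ in place of $\sqrt M$ (Theorem~\ref{thm:m1}).

\smallskip
\noindent$\bullet$ We prove that both exponents are optimal (Theorem~\ref{thm:lower}). We construct logistic problems with $d=\mathrm{poly}(S)$ and $\log T=\Theta(S)$ on which full adaptivity gives regret $O(\sqrt T)$. With $M$ batches, their minimax regret is $T^{1/2+\Theta(M^{-1/2})}$ in \textbf{M2} and $T^{1/2+\Theta(M^{-1/3})}$ in \textbf{M1}.

\subsection{Remarks on the Contributions and Comparison with Prior Work}

\begin{remark}[\textbf{Dependence on $\kappa$}]
The results of \cite{SDBS24}, and the faster algorithm of Yu and Oh \cite{YO26}, give near-optimal leading terms with $O(\log\log T)$ updates. Our lower bounds show that this cannot be extended to the whole regret. Conversely, suppose that some algorithm has regret $\mathrm{poly}(d,S,\log T)\sqrt T$ on a family of instances. Then so does an algorithm with $O(\log\log T+S^2)$ updates, with no factor $\kappa$ in any term. In particular, geometry-dependent guarantees such as those of \cite{AFC21}, which \cite{SDBS24} could not accommodate, survive up to polynomial factors. For comparison, the \textbf{M2} algorithm of \cite{SDBS24} uses $\tilde O(\kappa d^2)$ updates, although it also handles adversarial arm sets. For those, the number of updates must grow with $d$ \cite{RYZ21}.
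\end{remark}

\begin{remark}[\textbf{Earlier adaptivity gaps}]
For multi-armed bandits, choosing batch lengths adaptively improves the minimax regret by at most a factor $\mathrm{poly}(M,\log T)$ \cite{GHRZ19}. Here the gap between the two settings is superpolynomial. Rajaraman et al.\ \cite{RHJR23} separate adaptive from completely non-adaptive sampling in ridge bandits on the ball. Jiang and Ma \cite{JM25} compute the regret inflation of batched nonparametric bandits with an unknown margin. We know of no earlier trade-off between the number of batches and $\kappa$.
\end{remark}

\begin{remark}[\textbf{Sources of the techniques}]
Running an algorithm on a reference model to find out what to query is the idea behind specifying sets \cite{Heg95} and lower bounds through the decision-estimation coefficient \cite{FKQR21}. The growing norm of a minimum-norm consistent hypothesis is a classical perceptron-type potential \cite{LL02}. Our confidence sets are standard \cite{Zha06,LYJ24}, and our design policy adds a cost term to the greedy designs of \cite{ZDLB21,ZJZ21}. The lower bound uses arms whose only value is information \cite{AKS11}, and it hides a chain as in parallel optimization \cite{Nem94}. The new ingredient in the upper bound is that an estimate which barely moves when a policy is played was already accurate for that policy (Lemma~\ref{lem:transfer}). This lets us charge every effect of the non-linearity to Euclidean movement.
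\end{remark}

\section{Notations and Preliminaries}\label{sec:prelim}

\textbf{Notations:} The numbers $S\ge1$ and $T\ge8$ are known, and $\ball=\{\theta\in\mathbb R^d:\|\theta\|\le S\}$. We write $\|x\|_{\bH}^2=x^\top\bH x$ and $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive absolute constants. A policy maps each arm set to a distribution on that set.

\begin{definition}[Bounded GLM]
Let $\nu$ be a known probability measure on $[0,1]$, and let $P_z(dr)=e^{rz-b(z)}\nu(dr)$, where $b$ normalizes. Arm $x$ yields a reward with law $P_{\ip{x}{\ts}}$. The mean of $P_z$ is $\mu(z)=\dot b(z)$ and its variance is $\dm(z)\le1/4$.
\end{definition}

Rewards in $[0,R]$ reduce to this case with $RS$ in place of $S$. For logistic rewards, $\mu(z)=1/(1+e^{-z})$ and $\kappa:=\max_{|z|\le S}1/\dm(z)\in[e^S,4e^S]$.

\begin{lemma}[Self-concordance \cite{SDBS24}]\label{lem:sc}
Every bounded GLM has $|\ddot\mu|\le\dm$. Hence $\dm(z')\le e^{|z-z'|}\dm(z)$ for all $z,z'$.
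\end{lemma}

\noindent\textbf{Problem:} The arm sets $\cX_1,\dots,\cX_T$ are finite subsets of the unit ball, drawn i.i.d.\ from an unknown $\cD$, and $\ts\in\ball$. For a policy $\pi$, let $\E_\pi$ be the expectation over $\cX\sim\cD$ and $x\sim\pi(\cX)$. Let $\pi_\theta$ be the greedy policy for $\theta$. Define values and gaps by
\[
V_\theta(\pi)=\E_\pi\,\mu(\ip{x}{\theta}),\qquad
g_\theta(x,\cX)=\max_{y\in\cX}\mu(\ip{y}{\theta})-\mu(\ip{x}{\theta}),\qquad
g_\theta(\pi)=\E_\pi\, g_\theta(x,\cX),
\]
and put $V^*=V_\ts(\pi_\ts)$. The regret is $\Reg=\E\sum_{t\le T}g_\ts(x_t,\cX_t)$.

An algorithm with $M$ batches splits the rounds into at most $M$ intervals. In each it follows one policy, chosen from the earlier data. In \textbf{M1} the intervals are fixed in advance. In \textbf{M2} the algorithm may end a batch after any round, using everything it has seen.

\subsection{The Price of Limited Adaptivity}

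The \emph{price} of $M$ batches is the least $P$ such that every algorithm $\A$ has a counterpart $\B$ with $M$ batches satisfying
\begin{equation}\label{eq:price}
\Reg(\B)\le P\cdot\big(\Reg(\A)+\sqrt T\big)\qquad\text{for all $\ts\in\ball$ and all $\cD$.}
\end{equation}
Since \eqref{eq:price} holds for each instance, it also compares minimax regrets over any class of instances, and Bayesian regrets under any prior. The term $\sqrt T$ sets aside logarithmic regret, which takes many batches already in multi-armed bandits \cite{GHRZ19}.

\subsection{Two Measures of Estimation Error}

Let $h(z,z')=1-\int\sqrt{dP_z\,dP_{z'}}$ be the squared Hellinger distance, and let $\bH_\theta(\pi)=\E_\pi[\dm(\ip{x}{\theta})xx^\top]$. The \emph{true error} and the \emph{local error} of $\theta$ on $\pi$ are
\[
D_\theta(\pi)=\E_\pi\,h(\ip{x}{\theta},\ip{x}{\ts}),\qquad Q_\theta(\pi)=\|\theta-\ts\|^2_{\bH_\theta(\pi)}.
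\]
One experimental design can make $Q_\theta$ small for many policies at once. But $D_\theta$ can be exponentially larger than $Q_\theta$, if $\theta$ wrongly places some arms in a flat region. Parts (c) and (d) of the next lemma say that this does not happen when a nearby parameter has small true error. The lemmas of this subsection and the next are proved in Appendix~\ref{app:glm}.

\begin{lemma}\label{lem:transfer}
Let $\theta,\theta'\in\ball$ with $\|\theta-\theta'\|\le\delta$. For every policy $\pi$:
\begin{enumerate}
\item[(a)] $Q_\theta(\pi)\le160S^2D_\theta(\pi)$ and $|V_\theta(\pi)-V_\ts(\pi)|\le\sqrt{2D_\theta(\pi)}$;
\item[(b)] $|V_\theta(\pi)-V_{\theta'}(\pi)|\le\frac12e^\delta\big(\sqrt{Q_\theta(\pi)}+\sqrt{Q_{\theta'}(\pi)}\big)$;
\item[(c)] $D_\theta(\pi)\le e^\delta Q_\theta(\pi)+2D_{\theta'}(\pi)$;
\item[(d)] $|V_\theta(\pi)-V_\ts(\pi)|\le2e^\delta\sqrt{Q_\theta(\pi)}+20D_{\theta'}(\pi)$.
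\end{enumerate}
\end{lemma}

\subsection{Confidence Sets and Design Policies}

Put $\beta=8d\log(3ST)$. The log-loss of a batch is $\cL(\theta)=\sum_t\big(b(\ip{x_t}{\theta})-r_t\ip{x_t}{\theta}\big)$. Its confidence set is the compact convex set $\cK=\{\theta\in\ball:\cL(\theta)\le\min_\ball\cL+\beta\}$.

\begin{lemma}\label{lem:conf}
Suppose that $\pi$ is played for $N\le T$ rounds. With probability at least $1-T^{-2}$, we have $\ts\in\cK$ and $D_\theta(\pi)\le\beta/N$ for all $\theta\in\cK$.
\end{lemma}

The \emph{design policy} for a parameter $\theta$ and a budget $\rho>0$ is computed from $m\le T$ independent arm sets $\cX_1,\dots,\cX_m\sim\cD$, without rewards. Write $\tilde x=\sqrt{\dm(\ip{x}{\theta})}\,x$, start from $\bG_1=\bI$, and let
\[
q_i(\cX)=\arg\max_{x\in\cX}\Big\{\|\tilde x\|^2_{\bG_i^{-1}}-g_\theta(x,\cX)/\rho\Big\},\qquad x_i=q_i(\cX_i),\qquad \bG_{i+1}=\bG_i+\tilde x_i\tilde x_i^\top .
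\]
The design policy $q$ is the uniform mixture of $q_1,\dots,q_m$.

\begin{lemma}\label{lem:design}
With probability at least $1-2T^{-2}$, we have $g_\theta(q)\le\beta\rho/m$ and, for all policies $\pi$,
\[
\bH_\theta(\pi)\preceq\big(\beta/m+g_\theta(\pi)/\rho\big)\big(\beta\bI+2m\bH_\theta(q)\big).
\]
\end{lemma}

\section{\alg}\label{sec:m2}

Algorithm~\ref{alg:main} handles setting \textbf{M2}. It predicts what $\A$ would do by running $\A$ in an estimated model. It then plays all the predicted policies together to check that the model was right about them.

\smallskip
\noindent\textbf{Rehearsals:} A \emph{rehearsal} with parameters $(\theta,s,\zeta)$ draws a fresh random seed for $\A$ and runs $\A$ from its first round on stored arm sets. Each arm $x$ is answered with a synthetic reward from $P_{\ip{x}{\theta}}$. The rehearsal stops after $s$ rounds, or as soon as $\sum_tg_\theta(x_t,\cX_t)\ge\zeta$. If the sum reaches $\zeta$, we call the rehearsal \emph{exhausted}. Let $\tau\le s$ be its length. Given the seed and the earlier rounds, the choice of $\A$ in round $t$ is a function of the arm set, that is, a policy $\pi_t$.

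From $\ell=\lceil2\beta\rceil$ independent rehearsals we form a policy $\pi^\A$. It picks a rehearsal and a round $t\in\{1,\dots,s\}$ uniformly. It follows $\pi_t$ if $t\le\tau$, and $\pi_\theta$ otherwise.

\smallskip
\noindent\textbf{State:} The algorithm keeps a convex set $\cC$ and its minimum-norm point $\theta$. To \emph{shrink} $\cC$ is to intersect it with the confidence set of the last batch; if the intersection is empty, $\cC$ is left unchanged. The algorithm also keeps a time scale $n$, a fallback policy $\bar\pi$, a regret budget $\rho$, and a number $U$ that bounds the inaccuracy of $\theta$.

\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\textbf{Input:} an algorithm $\A$ and a number $W\ge10^3S^2\beta^2$. Execution ends after round $T$.
\begin{algorithmic}[1]
\STATE $J\gets\lceil20S/\log W\rceil$, \ $\cC\gets\ball$, \ $\theta\gets0$, \ $n\gets TW^{-J}$, \ $\rho\gets\sqrt T$, \ $U\gets W^4\sqrt T$.
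\FOR{iterations $k=1,2,\dots$}
\STATE $m\gets\lceil n/U\rceil$, \ $s\gets\lceil m/W^8\rceil$, \ $\zeta\gets\rho/W^8$. If $n$ has never been raised, $\bar\pi\gets\pi_\theta$.
\STATE \emph{Context batch.} Play $\bar\pi$ for $m+\ell s$ rounds and store only the arm sets.
\STATE Use $m$ of them to compute the design policy $q$ for $(\theta,\rho)$. Use the others for $\ell$ rehearsals with parameters $(\theta,s,\zeta)$. Let $\pi=\frac13(q+\pi^\A+\pi_\theta)$.
\STATE \emph{Trial batch.} Play $\pi$ for $\lceil\sqrt T\rceil$ rounds. Shrink $\cC$, and let $\theta'$ be its minimum-norm point.
\STATE \emph{Main batch.} Play $\pi$ for $\lceil me^{-\|\theta'-\theta\|}\rceil$ rounds. Shrink $\cC$, and let $\tp$ be its minimum-norm point.
\STATE $\delta\gets(\|\tp\|^2-\|\theta\|^2)^{1/2}$ and $U^+\gets W^2e^{4\delta}\sqrt U$.
\IF{$U^+\le W^5$ (the iteration is \emph{quiet})}
\STATE If at least half of the rehearsals were exhausted, raise $\rho\gets W\rho$. Otherwise raise $n\gets Wn$ and set $\bar\pi\gets\pi_\theta$.
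\STATE If $n$ or $\rho$ has now been raised $J$ times, play $\pi_\theta$ in all remaining rounds.
\ENDIF
\STATE $\theta\gets\tp$, \ $U\gets U^+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The movements $\delta$ satisfy $\sum\delta^2\le S^2$. So, after a short initial period, only $O(S^2/\log^2W)$ iterations fail to be quiet. In a quiet iteration the rehearsals resemble real runs of $\A$. If they were exhausted, then $\A$ really incurs that much regret, and we can afford a larger budget. If they were not, then $\A$ finds nothing much better than $\pi_\theta$ in $s$ rounds, and we can afford longer batches.

\begin{theorem}\label{thm:m2}
Fix a bounded GLM, an algorithm $\A$ and $M\ge1$. There is an algorithm $\B$ with $M$ batches in setting \textbf{M2} such that, for all $\ts\in\ball$ and all $\cD$,
\[
\Reg(\B)\le(dS\log T)^C\;T^{C2^{-M/6}}\exp\Big(\frac{CS}{\sqrt M}\Big)\big(\Reg(\A)+\sqrt T\big).
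\]
\end{theorem}

Outside trivial cases, $\B$ is \alg\ with a suitable $W$. The factor $T^{C2^{-M/6}}$ is of the kind familiar from multi-armed bandits, and it is constant once $M\ge6\log_2\log T$. The proof is in Appendix~\ref{app:m2}.

\begin{remark}
\alg\ fixes the length of each batch when the batch starts, so it never monitors rewards. The trial batch makes this possible: if $\pi$ is far worse than predicted, the estimate moves and the main batch is shortened. Apart from simulating $\A$ and the rewards, the algorithm only solves convex programs and maximizes explicit scores over the arm set.
\end{remark}

\section{\balg}\label{sec:m1}

In setting \textbf{M1} we do not know at which time scale the estimate will move, so we reserve enough batches at every scale. Let
\[
k_0=\min\{k\ge1:T^{2^{-k}}\le W\},\qquad K=\lceil256S^2/\log^2W\rceil+2J,\qquad n_j=TW^{j-J}.
\]

\noindent\textbf{Batch Lengths:} There are phases $j=0,\dots,J-1$, followed by one final batch. Phase $0$ has $k_0+K$ slots and every other phase has $K$ slots. A slot consists of three batches, each of length $\bar N=2\bar m+\lceil\sqrt T\rceil$, where
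\begin{equation}\label{eq:mbar}
\bar m=\big\lceil n_0W^{-4}T^{-2^{-k}}\big\rceil\ \text{ in slot $k$ of phase $0$},\qquad \bar m=\lceil n_j\rceil\ \text{ in phase $j\ge1$}.
\end{equation}
The schedule is cut off at round $T$.

\balg\ runs the iterations of \alg\ that have $n=n_j$ in consecutive slots of phase $j$. Suppose \alg\ asks for $N$ rounds of a policy. In each round of the corresponding batch, \balg\ follows that policy with probability $1\wedge(2N+2\beta)/\bar N$, and follows $\bar\pi$ otherwise. It passes on the first $N$ rounds of the first kind, and it stops updating if there are fewer. In unused slots it plays $\bar\pi$. Once \alg\ commits to a policy, so does \balg.

\begin{theorem}\label{thm:m1}
Fix a bounded GLM, an algorithm $\A$ and $M\ge1$. There is an algorithm $\B$ with $M$ batches in setting \textbf{M1} such that, for all $\ts\in\ball$ and all $\cD$,
\[
\Reg(\B)\le(dS\log T)^C\;T^{C2^{-M/6}}\exp\Big(\frac{CS}{M^{1/3}}\Big)\big(\Reg(\A)+\sqrt T\big).
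\]
\end{theorem}

The proof is in Appendix~\ref{app:m1}.

\section{Matching Lower Bounds}\label{sec:lower}

In this section rewards are logistic. Put $a=2$ in setting \textbf{M2} and $a=3$ in setting \textbf{M1}.

\begin{theorem}\label{thm:lower}
Let $S\ge C$, $1\le M\le c(S/\log S)^a$ and $T=\lceil e^{S/10}\rceil$. There are a dimension $d\le S^5$ and a distribution $\cD$ on two finite arm sets such that the following hold for $\Theta=\{\theta\in\ball:\theta_1=-S/\sqrt2\}$.
\begin{enumerate}
\item[(a)] Some fully adaptive algorithm has regret at most $C\sqrt T$ for every $\ts\in\Theta$.
\item[(b)] Every algorithm with $M$ batches, even one that knows $\cD$ and $\Theta$, has regret at least $\exp(cS/M^{1/a})\sqrt T$ for some $\ts\in\Theta$.
\end{enumerate}
\end{theorem}

Part (b) remains true if the action rule inside a batch may depend on the round and on all arm sets seen so far, as in \cite{YO26}.

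\begin{corollary}\label{cor:price}
For $S,M,T,d$ as in Theorem~\ref{thm:lower}, the price of $M$ batches is $\kappa^{\Theta(M^{-1/a})}$. For all $S\ge2$, $d$ and $T$, a price of $(dS\log T)^{O(1)}$ is achieved with $O(\log\log T+(S/\log S)^a)$ batches.  In general such a price requires $\Omega((S/\log S)^a)$ batches.
\end{corollary}

\noindent\textbf{Parameters:} In the construction we redefine $J$ and $W$; they play roles like those above. Let $J$ be an integer with $200\le J\le S/(6400\log S)$, and put
\[
\lambda=\frac S{100},\quad L=2J^2,\quad W=\lfloor e^{\lambda/(16J)}\rfloor,\quad N_j=\lceil e^{6\lambda}\rceil W^{4j},\quad p_j=\frac{W^3}{N_j},\quad \eta_j=\frac{W\sqrt T}{N_j}.
\]
Write the points of $\Theta$ as $\frac S{\sqrt2}(-1,\varphi)$ with $\|\varphi\|\le1$. If $|\alpha|\le1$ and $\|y\|\le1$, then $\frac1{\sqrt2}(\alpha,y)$ is a valid arm, with logit $\frac S2(\ip{y}{\varphi}-\alpha)$. We specify arms by their logits.

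\smallskip
\noindent\textbf{Trees:} For each $j\in\{1,\dots,J\}$, take a complete $W$-ary tree of depth $L$. Its nodes are the words $u$ of length $1$ to $L$ over $W$ letters. Give each node a unit vector $v_{j,u}$, and give each word $w$ of length $L$ an additional unit vector $v'_{j,w}$. Each level of each tree uses its own orthogonal subspace, and so does each family $\{v'_{j,w}\}_w$. Within a subspace, distinct vectors have inner product at most $1/2$. Define the unit vector
\[
y_{j,w}=\frac1{\sqrt2}\,v'_{j,w}+\frac1{2J}\sum_{u\text{ a prefix of }w}v_{j,u}.
\]

\noindent\textbf{Arm Sets:} Each round is a \emph{search round} or a \emph{decision round}, with probability $1/2$ each.
\begin{itemize}
\item In a search round the arms are the \emph{node arms} $(j,u)$, with logit $\log p_j+\lambda\big(\ip{v_{j,u}}{\varphi}-\frac1{2J}\big)$.
\item In a decision round the arms are the zero vector and the \emph{leaf arms} $(j,w)$, with logit $\eta_j+\frac S2\big(\ip{y_{j,w}}{\varphi}-1\big)$.
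\end{itemize}

A leaf arm beats the zero vector only if $\varphi$ is very close to its vector $y_{j,w}$. The node arms on the path to $w$ then succeed far more often than the other nodes of tree $j$, and an adaptive learner can follow the path. A batched learner advances only a few levels per batch, so it needs $\Omega(J^2)$ batches. For tree $j$ these batches must fall between rounds $N_{j-1}$ and $N_j$. A fixed schedule must provide for every $j$, so it needs $\Omega(J^3)$ batches. The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion and Future Work}

In linear bandits, the exponent of the minimax price of limited adaptivity decays exponentially in $M$. In generalized linear bandits, the exponent of the price decays only as $M^{-1/2}$, or as $M^{-1/3}$ if the schedule is fixed in advance.

Three questions remain. First, the polynomial factor in our upper bounds has a large degree, which we have not tried to optimize. Second, our benchmark adds $\sqrt T$ and not the smaller variance-dependent term of \cite{AFC21,SDBS24}, so at very long horizons the earlier algorithms have better guarantees. Third, our lower bound compares regrets instance by instance, or in the worst case over a ball with one known coordinate. For worst-case regret over all of $\ball$, our upper bounds apply, but we do not know whether they are tight.

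\appendix

\section{Regret Analysis of \alg}\label{app:m2}

\subsection{Additional Notation}

Fix $(\ts,\cD)$ and write $\cR=\Reg(\A)+\sqrt T$. If $T<W^{16}$, any fixed policy has regret at most $W^8\cR$. So we assume $T\ge W^{16}$.

Within an iteration, $\theta,U,n,\rho$ denote the values at its start, and a superscript $+$ denotes the values at its end. We always have $U\ge W^4$, $n\le T\le\rho^2$, $m\le T$ and $\zeta\ge1$. Since $\ell s\le3\beta(m/W^8+1)\le m+\sqrt T$, every batch of an iteration has at most $2m+\lceil\sqrt T\rceil$ rounds.

Since $\theta$ is the minimum-norm point of the convex set $\cC$,
\begin{equation}\label{eq:pyth}
\|\vartheta-\theta\|^2\le\|\vartheta\|^2-\|\theta\|^2\qquad\text{for all }\vartheta\in\cC .
\end{equation}
The sets are nested, so $\|\theta'\|\le\|\tp\|$. Hence both $\|\theta'-\theta\|$ and $\|\tp-\theta\|$ are at most $\delta$.

We use a standard concentration bound. Let $Y_i\in[0,1]$ be adapted, with conditional means $\bar Y_i$. Then each of
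\begin{equation}\label{eq:mult}
\textstyle\sum\bar Y_i\le2\sum Y_i+2\log(1/p),\qquad \sum Y_i\le2\sum\bar Y_i+\log(1/p)
\end{equation}
fails with probability at most $p$. This is Markov's inequality for the supermartingales $\exp\sum(\bar Y_i/2-Y_i)$ and $\exp\sum(Y_i-2\bar Y_i)$.

\subsection{Bounding the Number of Policy Updates}

Recall $k_0$ and $K$ from Section~\ref{sec:m1}.

\begin{lemma}\label{lem:count}
In every run there are at most $k_0+K$ iterations, and at most $K$ of them come after the first quiet one. In iteration $k$, we have $W^4T^{2^{-k}}\le U\le e^{8S}W^4T^{2^{-k}}$.
\end{lemma}

\begin{proof}
Let $\delta_k$ and $U_k$ be the values in iteration $k$. The sum $\sum_k\delta_k^2$ telescopes and is at most $S^2$. By induction, $U_k=W^4T^{2^{-k}}e^{u_k}$, where $u_1=0$ and $u_{k+1}=u_k/2+4\delta_k$. The triangle inequality for sequences gives $\|u\|_2\le\frac12\|u\|_2+4S$. So $\|u\|_2\le8S$, which proves the last claim.

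For $k\ge k_0$ we have $T^{2^{-k-1}}\le\sqrt W$. If such an iteration is not quiet, then $u_{k+1}>\frac12\log W$. This happens at most $256S^2/\log^2W$ times. There are at most $2J-1$ quiet iterations, and at most one iteration is cut short by the horizon. So at most $K$ iterations have index $k\ge k_0$. Finally, if iteration $k$ is quiet, then $T^{2^{-k-1}}\le W$, so $k+1\ge k_0$.
\end{proof}

\subsection{The Good Event}

Call a rehearsal \emph{faithful} if $\sum_{t\le\tau}D_\theta(\pi_t)\le1/128$. Let $F_1$ be the event that it is faithful and exhausted, and $F_2$ the event that it is faithful and not exhausted. Given the data before the iteration, the $\ell$ rehearsals are i.i.d. Call their law $\Prob_\theta$. The \emph{good event} requires the following in every iteration, for the steps completed within the horizon.
\begin{enumerate}
\item[(G1)] The conclusion of Lemma~\ref{lem:conf} holds for the trial batch and the main batch.
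\item[(G2)] The conclusion of Lemma~\ref{lem:design} holds for $q$.
\item[(G3)] $g_\theta(\pi^\A)\le5\rho/m$.
\item[(G4)] For $i=1,2$, if at least half of the rehearsals lie in $F_i$, then $\Prob_\theta(F_i)\ge1/4$.
\end{enumerate}

In each rehearsal, $\sum_{t\le\tau}g_\theta(x_t,\cX_t)\le\zeta+1$. Apply \eqref{eq:mult} to all the rehearsals in sequence. Except with probability $T^{-2}$, it gives $\ell s\,g_\theta(\pi^\A)\le2\ell(\zeta+1)+4\log T\le5\ell\zeta$. This implies (G3), because $\zeta/s\le\rho/m$. By Hoeffding's inequality, (G4) fails with probability at most $2e^{-\ell/8}\le2T^{-2}$.

There are at most $T$ iterations, so the good event fails with probability at most $7/T$. We assume it from now on. Then $\ts\in\cC$ at all times, and the played policy $\pi$ satisfies
\begin{equation}\label{eq:played}
g_\theta(\pi)\le\beta\rho/m,\qquad D_{\theta'}(\pi)\le\beta/\sqrt T,\qquad D_\vartheta(\pi)\le\beta e^\delta/m\ \text{ for all }\vartheta\in\cC^+ .
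\end{equation}

\subsection{Controlling the Local Error}

\begin{lemma}\label{lem:local}
At the start of every iteration, every policy $\sigma$ satisfies
\begin{equation}\label{eq:inv}
Q_\theta(\sigma)\le U^2/n+Ug_\theta(\sigma)/\rho .
\end{equation}
In particular, the played policy has $Q_\theta(\pi)\le2\beta U/m$.
\end{lemma}

\begin{proof}
Always $Q_\theta\le S^2$, so \eqref{eq:inv} holds in the first iteration. Assume it in the current one. Fix $\sigma$, and write $g=g_\theta(\sigma)$, $g^+=g_\tp(\sigma)$ and $v=\tp-\ts$. By Lemma~\ref{lem:sc}, the matrices $\bH_\theta$ and $\bH_\tp$ of any policy are within a factor $e^\delta$ of each other. The policy $q$ has weight $1/3$ in $\pi$. So Lemma~\ref{lem:transfer}(a) and \eqref{eq:played} give
\[
\|v\|^2_{\bH_\theta(q)}\le e^\delta Q_\tp(q)\le480S^2\beta e^{2\delta}/m .
\]
Put $\gamma=We^{3\delta}$. By (G2) and $W\ge10^3S^2\beta^2$,
\begin{equation}\label{eq:newQ}
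Q_\tp(\sigma)\le e^\delta\Big(\frac\beta m+\frac g\rho\Big)\big(4S^2\beta+960S^2\beta e^{2\delta}\big)\le\gamma\Big(\frac Un+\frac g\rho\Big).
\end{equation}

It remains to replace $g$ by $g^+$. We have
\[
g\le g^++|V_\theta(\pi_\theta)-V_\tp(\pi_\theta)|+|V_\theta(\sigma)-V_\tp(\sigma)| .
\]
By \eqref{eq:inv} and \eqref{eq:newQ}, the local errors of $\theta$ and $\tp$ on $\pi_\theta$ and $\sigma$ are all at most $\gamma(U^2/n+Ug/\rho)$. Lemma~\ref{lem:transfer}(b) and the AM--GM inequality give
\[
g\le g^++2e^\delta\sqrt{\gamma(U^2/n+Ug/\rho)}\le g^++\frac{2e^\delta\sqrt\gamma\,U}{\sqrt n}+\frac g2+\frac{2e^{2\delta}\gamma U}{\rho}.
\]
Since $\rho\ge\sqrt n$, it follows that $g/\rho\le2g^+/\rho+8e^{2\delta}\gamma U/n$. Substitute this in \eqref{eq:newQ}, and use $n^+\le Wn$ and $\rho^+\le W\rho$:
\[
Q_\tp(\sigma)\le\frac{9W^3e^{8\delta}U}{n^+}+\frac{2W^2e^{3\delta}g^+}{\rho^+}\le\frac{(U^+)^2}{n^+}+\frac{U^+g^+}{\rho^+}.
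\]
This completes the induction.

For the last claim, if $m=1$ then $Q_\theta(\pi)\le S^2\le U$. Otherwise $m\le2n/U$, and \eqref{eq:inv} with \eqref{eq:played} gives $Q_\theta(\pi)\le(2+\beta)U/m$.
\end{proof}

The next bound loses an exponential factor. We use it only where the time scale is small enough, or the budget large enough, to absorb that factor.

\begin{corollary}\label{cor:crude}
In every iteration, $V^*-V_\vartheta(\pi_\theta)\le e^{2S}U/\sqrt n$ for $\vartheta\in\{\theta,\ts\}$.
\end{corollary}

\begin{proof}
By \eqref{eq:pyth}, $\|\theta-\ts\|\le S$. So Lemma~\ref{lem:transfer}(b) gives $|V_\theta-V_\ts|\le\frac12e^S\sqrt{Q_\theta}$ for every policy. With $g=g_\theta(\pi_\ts)$,
\[
V^*-V_\theta(\pi_\theta)\le\frac{e^S}2\Big(\frac U{\sqrt n}+\sqrt{\frac{Ug}\rho}\Big)-g\le\frac{e^SU}{2\sqrt n}+\frac{e^{2S}U}{16\rho}.
\]
Also $V_\theta(\pi_\theta)-V_\ts(\pi_\theta)\le e^SU/(2\sqrt n)$. Now use $\rho\ge\sqrt n$ and $S\ge1$.
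\end{proof}

\subsection{Quiet Iterations}

In a quiet iteration, $e^{8\delta}U\le W^6$.

\begin{lemma}\label{lem:quiet}
Consider a quiet iteration. If $\rho$ is raised, then $\zeta\le8\cR$. If $n$ is raised, then $s\,(V^*-V_\vartheta(\pi_\theta))\le8\cR$ for all $\vartheta\in\cC^+$.
\end{lemma}

\begin{proof}
If $s=1$, both claims hold because values and gaps lie in $[0,1]$. So assume $s\ge2$, which gives $s\le2m/W^8$.

\emph{All rehearsals are faithful.} Apply Lemma~\ref{lem:transfer}(c) to the pair $\theta,\tp$. With Lemma~\ref{lem:local} and \eqref{eq:played}, it gives
\[
D_\theta(\pi)\le e^\delta(2\beta U+2\beta)/m\le4\beta W^6/m .
\]
By \eqref{eq:played}, the same bound holds for every $\vartheta\in\cC^+$. Hence, for $\vartheta\in\cC^+\cup\{\theta\}$,
\[
3\ell s\,D_\vartheta(\pi)\le72\beta^2/W^2\le1/128 .
\]
Each policy of each rehearsal has weight $1/(3\ell s)$ in $\pi$, so every rehearsal is faithful. The policy $\pi_\theta$ has weight at least $1/3$, so Lemma~\ref{lem:transfer}(a) also gives
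\begin{equation}\label{eq:greedy}
|V_\vartheta(\pi_\theta)-V_\ts(\pi_\theta)|\le\frac1{8\sqrt s}\qquad\text{for }\vartheta\in\cC^+\cup\{\theta\}.
\end{equation}
Let $F=F_1$ if $\rho$ is raised, and $F=F_2$ if $n$ is raised. By (G4), $\Prob_\theta(F)\ge1/4$.

\emph{Change of measure.} Keep $(\theta,s,\zeta)$ fixed. Let $\Prob_*$ be the law of a rehearsal with the same stopping rule, but with rewards drawn from $\ts$. This is the beginning of a real run of $\A$. Let $\tau'$ be the largest $t\le\tau$ with $\sum_{i\le t}D_\theta(\pi_i)\le1/128$. It is a stopping time because $\pi_t$ is predictable, and $F$ is determined at time $\tau'$.

Let $\Lambda_t$ be the likelihood ratio of $\Prob_*$ to $\Prob_\theta$ after $t$ rounds. Under $\Prob_\theta$, the process $\sqrt{\Lambda_t}/\prod_{i\le t}(1-D_\theta(\pi_i))$ is a martingale with mean one. At time $\tau'$ the product is at least $1-1/128$, so $\E_\theta\sqrt{\Lambda_{\tau'}}\ge1-1/128$. The total variation distance between the two stopped laws is therefore at most $\sqrt{2/128}=1/8$. Hence $\Prob_*(F)\ge1/8$.

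\emph{Comparison with the regret of $\A$.} Put $G=V^*-V_\theta(\pi_\theta)$, so that
\[
g_\ts(\pi_t)=G+g_\theta(\pi_t)+V_\theta(\pi_t)-V_\ts(\pi_t).
\]
On a faithful rehearsal, Lemma~\ref{lem:transfer}(a) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:realreg}
\sum_{t\le\tau}g_\ts(\pi_t)\ge\tau G+\sum_{t\le\tau}g_\theta(\pi_t)-\frac{\sqrt s}8 .
\end{equation}
The left side is always non-negative, and its mean under $\Prob_*$ is at most $\Reg(\A)$.

Suppose $F=F_1$. By \eqref{eq:greedy}, $G\ge-1/(8\sqrt s)$. The stopped martingale $Z=\sum_{t\le\tau}(g_\theta(x_t,\cX_t)-g_\theta(\pi_t))$ has $\E_*|Z|\le\sqrt s/2$. On $F_1$, the right side of \eqref{eq:realreg} is at least $\zeta-|Z|-\sqrt s/4$. So $\Reg(\A)\ge\zeta/8-\sqrt s$, and $\zeta\le8\cR$.

Suppose $F=F_2$. On $F_2$ we have $\tau=s$, so \eqref{eq:realreg} gives $sG\le8\Reg(\A)+\sqrt s/8$. By \eqref{eq:greedy}, $V^*-V_\vartheta(\pi_\theta)\le G+1/(4\sqrt s)$ for $\vartheta\in\cC^+$. This proves the second claim.
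\end{proof}

\begin{corollary}\label{cor:safe}
At all times, $\rho\le W^{10}\cR$. Once $n$ has been raised, $n\,(V^*-V_\vartheta(\bar\pi))\le W^{16}\cR$ for all $\vartheta\in\cC$.
\end{corollary}

\begin{proof}
Initially $\rho=\sqrt T\le\cR$. When $\rho$ is raised, $\rho^+=W^9\zeta$. When $n$ is raised, $n^+\le WUm\le W^{15}s$. Apply Lemma~\ref{lem:quiet}, and recall that $\cC$ only shrinks.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:m2}}

The \emph{cost} of playing a policy $\sigma$ for $N$ rounds is $Ng_\ts(\sigma)$. The regret is the expected total cost of the batches. For iteration $k$ with $n=n_j$, define $\bar m$ by \eqref{eq:mbar}. Then $m\le\bar m$ by Lemma~\ref{lem:count}.

\begin{lemma}\label{lem:cost}
In every iteration, $\bar m\,(V^*-V_\vartheta(\bar\pi))\le2W^{16}\cR$ for $\vartheta\in\{\theta,\ts\}$. Every batch of \alg\ costs $O(W^{16}\cR)$.
\end{lemma}

\begin{proof}
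If $n$ has been raised, the first claim follows from Corollary~\ref{cor:safe}. Otherwise $\bar\pi=\pi_\theta$ and $n=n_0\le Te^{-20S}$. Then Corollary~\ref{cor:crude} and Lemma~\ref{lem:count} bound the left side by $1+e^{10S}\sqrt{n_0}\le1+\sqrt T$.

The first claim bounds the cost of a context batch. A trial batch costs at most $\lceil\sqrt T\rceil$.

Consider a main batch of length $N\ge2$, and put $\delta'=\|\theta'-\theta\|$. Then $N\le m\wedge2me^{-\delta'}$ and $mU\le2n$. Since $V_\theta(\pi_\theta)\ge V_\theta(\bar\pi)$,
\[
g_\ts(\pi)\le\big(V^*-V_\theta(\bar\pi)\big)+g_\theta(\pi)+\big(V_\theta(\pi)-V_\ts(\pi)\big).
\]
Multiplied by $N$, the first two terms contribute at most $2W^{16}\cR+\beta\rho$, and $\beta\rho\le W^{11}\cR$. By Lemma~\ref{lem:transfer}(d), Lemma~\ref{lem:local} and \eqref{eq:played}, the third contributes at most
\[
2Ne^{\delta'}\sqrt{2\beta U/m}+20N\beta/\sqrt T\le8\sqrt{\beta n}+20\beta\sqrt T\le W\cR .
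\]

It remains to consider the final batch. If $n$ was raised $J$ times, then $n^+=T$, and Corollary~\ref{cor:safe} applies. If $\rho$ was raised $J$ times, then $W^J\sqrt T\le W^{10}\cR$. The last iteration has $U\le W^6$ and $n\ge n_0$, so Corollary~\ref{cor:crude} gives
\[
Tg_\ts(\pi_\theta)\le e^{2S}W^{6+J/2}\sqrt T\le W^{6+J}\sqrt T\le W^{16}\cR .\qedhere
\]
\end{proof}

By Lemma~\ref{lem:count}, there are at most $3(k_0+K)+1=O(W)$ batches. Failure of the good event contributes at most $7$ to the regret. Hence the regret is $O(W^{17}\cR)$.

If $M<100$, the theorem is trivial for large $C$, since then $T^{C2^{-M/6}}\ge T$. Otherwise, take
\begin{equation}\label{eq:W}
W=10^3S^2\beta^2\;T^{2^{-M/6}}\exp\big(C_1S/M^{1/a}\big)
\end{equation}
with $a=2$. Then $k_0\le M/6+1$ and $K\le3+O(M/C_1)$. So $3(k_0+K)+1\le M$ for a large absolute constant $C_1$. Substituting \eqref{eq:W} in $O(W^{17}\cR)$ proves the theorem.\qed

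\section{Regret Analysis of \balg}\label{app:m1}

\begin{proof}[Proof of Theorem~\ref{thm:m1}]
As before, assume $T\ge W^{16}$ and $M\ge100$. By Lemma~\ref{lem:count}, every phase has enough slots. Since $m\le\bar m$, every request has $N\le\bar N$.

If the mixing probability is $1$, the request is met. Otherwise, the number of rounds that follow the requested policy is binomial with mean $2N+2\beta$. It is below $N$ with probability at most $e^{-\beta/4}\le T^{-2}$. The mixing coins are independent of the arm sets and rewards, so the rounds passed to \alg\ have the law assumed in Appendix~\ref{app:m2}. Thus all the lemmas there hold except with probability $10/T$.

A batch that serves a request for $N$ rounds of $\sigma$ costs at most $(2N+2\beta)g_\ts(\sigma)+\bar Ng_\ts(\bar\pi)$. This is $O(W^{16}\cR)$ by Lemma~\ref{lem:cost}. Before commitment, a slot of phase $j$ is unused only if $n$ has been raised to $n_{j+1}$. Its batches then cost $O(W^{16}\cR)$ by Corollary~\ref{cor:safe}. All the rounds after commitment together cost $O(W^{16}\cR)$.

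The schedule has at most $3(k_0+JK)+1=O(W^2)$ batches, so the regret is $O(W^{18}\cR)$. Take $W$ from \eqref{eq:W} with $a=3$. Then $k_0\le M/6+1$ and $JK\le3+O(M/C_1)$, so there are at most $M$ batches when $C_1$ is large.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:lower}

\subsection{Properties of the Construction}

The range of $J$ forces $S>10^6$. Since $T=\lceil e^{10\lambda}\rceil$ and $e^{\lambda/(17J)}\le W\le e^{\lambda/(16J)}$, we have, for $1\le j\le J$,
\begin{equation}\label{eq:params}
W\ge S^3,\qquad W^{J^2}\ge e^{11\lambda},\qquad N_j\le e^{7\lambda}\le T,\qquad p_je^\lambda\le T^{-1/2},\qquad \eta_j\le1/S .
\end{equation}
In particular, all the logits have the form $\frac S2(\ip{y}{\varphi}-\alpha)$ with $|\alpha|\le1$ and $\|y\|\le1$.

Two random normalized sign vectors in dimension $d_0$ have inner product above $1/2$ with probability at most $e^{-d_0/8}$. By a union bound, $d_0=\lceil16L\log W\rceil$ suffices for each subspace. So we can take $d=1+J(L+1)d_0\le S^5$.

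When $\varphi=y_{j,w}$, the logits are as follows.
\begin{enumerate}
\item[(L1)] A node arm $(j,u)$ with $u$ a prefix of $w$ has logit $\log p_j$. Call these the \emph{path arms}.
\item[(L2)] Every other node arm $(i,u)$ has logit at most $\log p_i-\lambda/(4J)\le\log(p_iW^{-4})$.
\item[(L3)] The leaf arm $(j,w)$ has logit $\eta_j$. Every other leaf arm has logit at most $1-S/8$, because distinct vectors $y$ have inner product at most $3/4$.
\item[(L4)] The logits of arms outside tree $j$ do not depend on $w$.
\end{enumerate}
We also use $e^z/2\le\mu(z)\le e^z$ for $z\le0$.

\subsection{A Fully Adaptive Algorithm}

\begin{lemma}\label{lem:adaptive}
Some algorithm has regret $O(\sqrt T)$ for every $\ts\in\Theta$.
\end{lemma}

\begin{proof}
In search rounds, the algorithm explores trees $1,2,\dots,J$ in order, starting from their roots. In tree $i$, it plays each child of the current node $k_i=\lceil48S/p_i\rceil$ times. It moves to a child with at least $k_ip_i/12$ successes, and it abandons the tree if there is none. The search ends when it first reaches depth $L$, and the corresponding leaf arm becomes the \emph{candidate}.

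In decision rounds, the algorithm plays the zero vector until it has a candidate. It then runs MOSS with horizon $T$ on the zero vector and the candidate. For two arms with rewards in $[0,1]$, MOSS has expected regret $O(\sqrt T)$ relative to the better arm \cite{AB09}.

Every node arm has mean at most $p_1e^\lambda\le T^{-1/2}$. So search rounds contribute at most $\sqrt T$ to the regret. If no leaf arm has a positive logit, then the zero vector is optimal in decision rounds, and we are done.

Suppose that the leaf arm $(j,w)$ has a positive logit. Then
\[
\|\varphi-y_{j,w}\|^2\le2\big(1-\ip{y_{j,w}}{\varphi}\big)\le4\eta_j/S .
\]
So every logit is within $\sqrt{S\eta_j}\le1$ of its value at $y_{j,w}$. By (L1)--(L3), the leaf arm $(j,w)$ is optimal, the path arms have mean at least $p_j/6$, and every other node arm $(i,u)$ has mean at most $p_i/72$. By Chernoff bounds, each tested child falls on the wrong side of its threshold with probability at most $e^{-S}$. There are at most $JLW$ tests, and $JLWe^{-S}\le1/T$. So errors contribute $O(1)$ to the regret.

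Without errors, the candidate is $(j,w)$. Finding it takes at most $\sum_{i\le j}LWk_i\le W^2/p_j=N_j/W$ search rounds. The expected number of decision rounds in that time is at most $N_j/W$, and each costs at most $\eta_j$. They contribute at most $\sqrt T$.
\end{proof}

\subsection{Algorithms with Few Batches}

We allow the arm played in a round to depend on the random seed, on all arm sets so far, and on the rewards of earlier batches. The end of a batch may depend on all the observations.

\begin{lemma}\label{lem:hide}
Fix $j$. Suppose that in every run, at most $J^2/4$ batches meet the window $(N_{j-1},N_j]$. If $w$ is uniform and $\varphi=y_{j,w}$, then the average regret is at least $W\sqrt T/20$.
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ uniform on $[0,1]$. Say that the arm played in round $t$ \emph{fires} if $\xi_t$ is at most its mean. In the real run, the reward is $1$ exactly when the arm fires. Let stage $0$ consist of the first $N_{j-1}$ rounds. The batches cut the window into stages $1,2,\dots$, of which there are at most $J^2/4$.

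Define a \emph{censored run} of $N_j$ rounds with the same seed, arm sets and $\xi_t$. In stage $i$, an arm of tree $j$ returns $0$ unless it is a path arm of depth at most $4i$. All other rewards are generated as in the real run. By (L1) and (L4), the censored run up to the end of stage $i$ depends on $w$ only through its first $4i$ letters. We bound the probabilities of five events in the censored run.
\begin{enumerate}
\item A node arm of tree $j$ that is not a path arm fires. By (L2), the probability is at most $N_jp_jW^{-4}=1/W$.
\item A leaf arm of tree $j$ other than $(j,w)$ fires. By (L3), the probability is at most $Te^{1-S/8}$.
\item A path arm fires in stage $0$. The probability is at most $N_{j-1}p_j=1/W$.
\item In some stage $i\ge1$, a path arm of depth greater than $4i$ fires. Fix $i$ and $t\le N_j$. If stage $i$ has begun by round $t$, let $x_t^{(i)}$ be the arm that its batch would play in round $t$ if it were not interrupted. Both this event and this arm are determined by the seed, the arm sets, $\xi_1,\dots,\xi_{t-1}$ and the first $4(i-1)$ letters of $w$. To be a path arm of depth greater than $4i$, the arm $x_t^{(i)}$ must match at least five further letters. To fire, it also needs $\xi_t\le p_j$. A union bound over $i$ and $t$ gives probability at most $J^2N_jp_jW^{-5}\le1/W$.
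\item The leaf arm $(j,w)$ is played. The censored run is independent of the last $J^2$ letters of $w$, so the probability is at most $TW^{-J^2}$.
\end{enumerate}

By \eqref{eq:params}, these probabilities sum to at most $1/10$. If none of the events occurs, the two runs coincide for $N_j$ rounds, and the leaf arm $(j,w)$ is not played in them. So in the real run, the expected number of decision rounds in which this arm is not played is at least $N_j/2-N_j/10$. Each costs at least $\mu(\eta_j)-1/2\ge\eta_j/5$. Since $N_j\eta_j=W\sqrt T$, the lemma follows.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:price}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $J=\lceil200M^{1/a}\rceil$, which is in the allowed range when $c$ is small. Part (a) is Lemma~\ref{lem:adaptive}.

In \textbf{M2} we have $M\le J^2/4$, so Lemma~\ref{lem:hide} applies with $j=1$. In \textbf{M1} the $J$ windows are disjoint, so in one of them at most $M/J$ batches begin. That window meets at most $M/J+1\le J^2/4$ batches, and Lemma~\ref{lem:hide} applies to it. In both cases the regret is at least $W\sqrt T/20$ for some $\ts\in\Theta$, and $W/20\ge\exp(cS/M^{1/a})$.
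\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
In the range of Theorem~\ref{thm:lower}, both $\log(dS\log T)$ and $2^{-M/6}\log T$ are $O(S/M^{1/a})$. So Theorems~\ref{thm:m2} and~\ref{thm:m1} bound the price by $\exp(O(S/M^{1/a}))$. Taking $\A$ from Lemma~\ref{lem:adaptive} shows that the price is at least $\Omega(W)=\exp(\Omega(S/M^{1/a}))$. This proves the first claim.

The second claim follows from the two upper bounds with $M=\lceil6\log_2\log T+(S/\log S)^a\rceil$. For the third, the instances of Theorem~\ref{thm:lower} have $dS\log T\le S^7$. So a polynomial price forces either $M>c(S/\log S)^a$ or $S/M^{1/a}=O(\log S)$.
\end{proof}

\section{Useful Properties of GLMs}\label{app:glm}

\begin{lemma}\label{lem:scalar}
Let $w=|z-z'|$ and $\Delta=|\mu(z)-\mu(z')|$. Then
\[
\tfrac12\dm(z)(1\wedge w)\le\Delta\le e^w\dm(z)w,\qquad
\tfrac1{20}(1\wedge w)\Delta\le h(z,z')\le\tfrac14w\Delta,\qquad
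\Delta\le\sqrt{2h(z,z')}.
\]
\end{lemma}

\begin{proof}
The first pair of bounds follows by integrating Lemma~\ref{lem:sc}. The last bound holds because $\Delta$ is at most the total variation distance between $P_z$ and $P_{z'}$.

For the middle pair, assume $z<z'$. We have $h=1-e^{-B}$, where
\[
B=\frac{b(z)+b(z')}2-b\Big(\frac{z+z'}2\Big)=\frac12\int_z^{z'}\big((u-z)\wedge(z'-u)\big)\dm(u)\,du .
\]
So $h\le B\le w\Delta/4$. Let $\alpha=(1\wedge w)/4$. Shifting the two end intervals of length $\alpha$ inward by $\alpha$ gives disjoint subintervals of $[z+\alpha,z'-\alpha]$. It changes $\dm$ by a factor of at most $e^{1/4}$. So the integral of $\dm$ over $[z+\alpha,z'-\alpha]$ is at least $\Delta/(1+e^{1/4})$. It follows that $B\ge y:=(1\wedge w)\Delta/19$. Since $y\le1/19$, we get $h\ge y/(1+y)\ge19y/20$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $z,z',z^*$ be the inner products of an arm with $\theta,\theta',\ts$. Then $|z-z'|\le\delta$ and $|z-z^*|\le2S$. Every pointwise bound below uses Lemma~\ref{lem:scalar}. Since $\dm\le1/4$, the Cauchy--Schwarz inequality gives $\E_\pi[\dm(z)|z-z^*|]\le\frac12\sqrt{Q_\theta(\pi)}$.

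(a) We have $h(z,z^*)\ge\dm(z)(1\wedge|z-z^*|)^2/40\ge\dm(z)(z-z^*)^2/(160S^2)$. The second claim follows from $\Delta\le\sqrt{2h}$ and Jensen's inequality.

(b) We have
\[
|\mu(z)-\mu(z')|\le e^\delta\big(\dm(z)\wedge\dm(z')\big)|z-z'|\le e^\delta\big(\dm(z)|z-z^*|+\dm(z')|z'-z^*|\big).
\]

(c) If $|z-z^*|\le\delta$, then $h(z,z^*)\le\frac14e^\delta\dm(z)(z-z^*)^2$. Otherwise $|z-z'|\le|z-z^*|$. Since $\sqrt h$ satisfies the triangle inequality,
\[
h(z,z^*)\le2h(z,z')+2h(z',z^*)\le\tfrac12e^\delta\dm(z)(z-z^*)^2+2h(z',z^*).
\]

(d) If $|z-z^*|\le\delta+1$, then $|\mu(z)-\mu(z^*)|\le e^{\delta+1}\dm(z)|z-z^*|$. Otherwise $|z'-z^*|>1$ and $|z-z'|\le|z-z^*|$, so
\[
|\mu(z)-\mu(z^*)|\le|\mu(z)-\mu(z')|+|\mu(z')-\mu(z^*)|\le e^\delta\dm(z)|z-z^*|+20h(z',z^*).
\]
In each part, take the expectation under $\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
For fixed $\theta$,
\[
\E\exp\big(\tfrac12(\cL(\ts)-\cL(\theta))\big)=(1-D_\theta(\pi))^N\le e^{-ND_\theta(\pi)}.
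\]
Apply Markov's inequality at each point of a $1/T$-net of $\ball$ of size at most $(3ST)^d$. The functions $\cL/2$ and $\theta\mapsto ND_\theta(\pi)$ are both $N/2$-Lipschitz. So with probability at least $1-T^{-2}$, all $\theta\in\ball$ satisfy
\[
ND_\theta(\pi)\le\tfrac12\big(\cL(\theta)-\cL(\ts)\big)+d\log(3ST)+2\log T+1\le\tfrac12\big(\cL(\theta)-\cL(\ts)+\beta\big).
\]
The left side is non-negative, so $\ts\in\cK$. For $\theta\in\cK$, the right side is at most $\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $f_i$ be the expectation, over a fresh arm set, of the maximum in the definition of $q_i$. Then $f_i\ge0$, because the greedy arm has gap zero. The variable $Y_i=\|\tilde x_i\|^2_{\bG_i^{-1}}\in[0,1]$ has conditional mean $f_i+g_\theta(q_i)/\rho$. The elliptical potential argument \cite{APS11} gives $\sum_iY_i\le2\log\det\bG_{m+1}\le2d\log(1+m)$. By \eqref{eq:mult}, except with probability $T^{-2}$,
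\[
\textstyle\sum_if_i+m\,g_\theta(q)/\rho\le4d\log(1+m)+4\log T\le\beta .
\]
This proves the first claim.

Put $\bG=\bG_{m+1}$. For every $\pi$ and $i$ we have $\mathrm{tr}(\bG^{-1}\bH_\theta(\pi))-g_\theta(\pi)/\rho\le f_i$, since $\bG\succeq\bG_i$. Averaging over $i$ gives
\[
\bH_\theta(\pi)\preceq\mathrm{tr}\big(\bG^{-1}\bH_\theta(\pi)\big)\,\bG\preceq\big(\beta/m+g_\theta(\pi)/\rho\big)\bG .
\]

Finally, let $\mathbf A=\bG-\bI-2m\bH_\theta(q)$, which has norm at most $m/2$. Take a $1/T$-net of the unit sphere of size at most $(3T)^d$. For each $v$ in the net, apply the second bound in \eqref{eq:mult} to the variables $\ip{v}{\tilde x_i}^2$. Except with probability $T^{-2}$, this gives $v^\top\mathbf Av\le d\log(3T)+2\log T$ on the net. Passing to the whole sphere adds at most $1$. Hence $\bG\preceq\beta\bI+2m\bH_\theta(q)$.
\end{proof}

\end{document}
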